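\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bEta}{\boldsymbol{\eta}}
\newcommand{\bGa}{\boldsymbol{\Gamma}}
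\newcommand{\tGa}{\widetilde{\boldsymbol{\Gamma}}}
\newcommand{\bLa}{\boldsymbol{\Lambda}}
\newcommand{\bOm}{\boldsymbol{\Omega}}
\newcommand{\bSi}{\boldsymbol{\Sigma}}
\newcommand{\bUp}{\boldsymbol{\Upsilon}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\vep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\sti}{\sum_{i=1}^{n}}
\newcommand{\stk}{\sum_{k=0}^{\infty}}
\newcommand{\toD}{\Rightarrow_{\mathcal{D}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Short Proof of Asymptotic Normality of the $L_{2}$ Estimator for Count Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof that Kim's minimum distance estimator of the
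Poisson regression parameter is asymptotically normal. The proof covers both
versions of the estimator at once and rests on one inequality, which is read off
from the probability of a zero count. It needs no uniform quadratic approximation
of the distance function and dispenses with two of the original assumptions.
The original statement requires two corrections: its covariance formula omits
cross terms, and its standardization needs a nondegeneracy condition, which is
automatic under the usual scalings of the design. Counterexamples show that the
statement is false if either correction is left out.
\end{abstract}

\section{Introduction}
Poisson regression describes independent counts whose rates are log-linear in a
vector of predictors. Among the Poisson probabilities, that of a zero count is
special in two ways. It is the only one that is monotone in the rate, and it is
a value of both the probability mass function (pmf) and the distribution
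function (df). These two facts drive the argument of this article.

Minimum distance (MD) estimation selects the parameter that brings the model
closest to an empirical summary of the data. For the Poisson regression,
\citet{Kim2016} introduced a weighted distance of the Cram\'er--von Mises (CvM)
type, built from either the pmf or the df. The main result of that paper,
Theorem~2.2, is the asymptotic normality of the global minimizer.

We prove this result in three short steps. The zero count gives a global lower
bound on the deterministic part of the distance. That bound and the normal
equation express the estimator as a sum of small independent vectors plus a
negligible remainder. The central limit theorem, which is the only result we
quote, then finishes the proof.

The theorem cannot be proved exactly as printed, and we correct it in two places.
First, we take its matrix $\bOm_{n}$ to be the covariance matrix of the leading
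term. The original proof uses it as such, but the formula printed for it is
incomplete. Second, the original proof tacitly takes the inverse of the
standardizing matrix to be bounded. We state a weaker condition in its place and
show that it holds for the usual scalings. The normal approximation without
standardization needs no such condition.

The article proceeds as follows. Section~\ref{sec:review} reviews earlier work,
Section~\ref{sec:setup} gives the definitions and assumptions, and
Section~\ref{sec:proof} contains the proof. Section~\ref{sec:cov}, on which the
proof does not depend, justifies the two corrections.

\section{MD estimation}
\subsection{Selection of the method of proof}\label{sec:review}
The MD method goes back to \citet{Wolfowitz1953}. Weighted CvM distances for
regression were studied by \citet{KoulDeWet1983}, and \citet[Chapter~5]{Koul2002}
presents their theory through uniform local asymptotic quadraticity (ULAQ) of the
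distance function. \citet{Kim2016} follows this route, as does \citet{Kim2017}
for location-scale families: three ULAQ conditions are checked, and
Theorem~5.4.1 of \citet{Koul2002} converts them into an expansion of the
estimator.

The third ULAQ condition excludes distant minimizers. Lemma~2.3 of
\citet{Kim2016} sketches its verification by averaging over the counts with
square-summable weights $l(k)$ and appealing to monotonicity along rays, a device
found in \citet[Lemma~5.5.4]{Koul2002}. For the pmf, the choice of $l$ matters:
the point mass at $1$, for instance, produces $\la e^{-\la}$, which is not
monotone in the rate $\la$. We borrow the device and take the point mass at $0$.

A second line of work treats the distance as a norm, locates the estimator by the
triangle inequality, and linearizes inside the norm; see \citet{Pollard1980},
\citet{Millar1984}, and \citet{PakesPollard1989}. Lemma~\ref{lem:linear} below
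combines these ideas with the classical use of the first-order condition, for
which see \citet{NeweyMcFadden1994}. General theorems of this kind take
identifiability (or consistency) and a nonsingular derivative as hypotheses. Our
contribution is Lemma~\ref{lem:zero}, which obtains both from one inequality and
thereby makes the ULAQ conditions unnecessary.

\subsection{MD estimation on the regression setup}\label{sec:setup}
Let $f(k;\la)$ and $F(k;\la)$ be the Poisson pmf and df. We observe independent
Poisson counts $Y_{1},\dots,Y_{n}$ with rates $\la_{i}=e^{t_{i}}$, where
$t_{i}:=\bx_{i}'\bbeta_{0}$. The predictors $\bx_{i}\in\mR^{p}$ and the weights
$\bd_{i}=(d_{i1},\dots,d_{ip})'$ are nonrandom and may depend on $n$. They form
the rows of the $n\times p$ matrices $\bX$ and $\bD$.

Fix $\cF\in\{f,F\}$. Put $\cI(y,k):=\mathrm{I}(y=k)$ if $\cF=f$, and
$\cI(y,k):=\mathrm{I}(y\le k)$ if $\cF=F$. Let $h(k,t):=\cF(k;e^{t})$. The MD
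estimator $\wh{\bbeta}$ is any minimizer over $\mR^{p}$ of
\[
\cL(\bbeta):=\sum_{j=1}^{p}\stk
\Big[\sti d_{ij}\big\{\cI(Y_{i},k)-h(k,\bx_{i}'\bbeta)\big\}\Big]^{2},
\]
and is defined arbitrarily when there is none. The sample space is countable, so
any such choice is measurable.

We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a
matrix. A symbol with its argument $k$ omitted stands for the whole sequence over
$k\ge0$. For a sequence $v$ of numbers, vectors, or matrices, let
\[
\|v\|:=\Big(\stk|v(k)|^{2}\Big)^{1/2}\le\|v\|_{1}:=\stk|v(k)|.
\]
A sequence $\bGa$ of matrices maps $\bu\in\mR^{p}$ to the sequence
$(\bGa(k)\bu)_{k\ge0}$. The adjoint map is $\bGa^{*}\bv=\sum_{k}\bGa(k)'\bv(k)$,
and both maps have norm at most $\|\bGa\|_{1}$.

Let $g(k,t):=\partial_{t}h(k,t)$ and $\la=e^{t}$. With $f(-1;\la):=0$, we have
$\partial_{\la}f(k;\la)=f(k-1;\la)-f(k;\la)$. Hence $g(k,t)$ equals
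$\la\{f(k-1;\la)-f(k;\la)\}$ if $\cF=f$, and $-\la f(k;\la)$ if $\cF=F$. In both
cases,
\begin{equation}\label{eq:g}
\|g(t)\|_{1}\le2e^{t},\qquad \|\partial_{t}g(t)\|_{1}\le2e^{t}+4e^{2t}.
\end{equation}

The following assumptions come from \citet{Kim2016}, whose labels we keep.
\begin{itemize}
\item[(\textbf{a.1})] $\bA=(\bX'\bB\bX)^{-1/2}$, where $\bB$ is symmetric and
positive definite and $\bX'\bB\bX$ is invertible.
\item[(\textbf{a.2})] $\sum_{i}d_{ij}^{2}=1$ for each $j$, and
$\max_{i}|\bd_{i}|\to0$.
\item[(\textbf{a.3})] The vectors $\bc_{i}:=\bA\bx_{i}$ satisfy
$\max_{i}|\bc_{i}|\to0$.
\item[(\textbf{a.4})] $\sum_{i}|\bd_{i}|\,|\bc_{i}|=O(1)$.
\item[(\textbf{a.5})] $\max_{i}\la_{i}\le\bar{\la}$ for a constant $\bar{\la}$.
\item[(\textbf{a.7})] For each unit vector $\be$, the numbers
$w_{i}(\be):=(\bd_{i}'\be)(\bc_{i}'\be)$, $1\le i\le n$, are all nonnegative or
all nonpositive.
\item[(\textbf{a.8})] Let $\bGa_{n}(k):=\sum_{i}g(k,t_{i})\bd_{i}\bc_{i}'$. For
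some $\alpha>0$ and all large $n$, every unit vector $\be$ satisfies
$\sum_{k}|\be'\bGa_{n}(k)\be|\ge\alpha$.
\end{itemize}

\begin{rem}
The original proof also uses the nonsingularity of $\bGa_{n}$, which is
(\textbf{a.6}) there, and the positive definiteness and convergence of the matrix
$\tGa_{n}$ defined below. We assume neither. The original (\textbf{a.8}) bounds
$\be'\bGa_{n}\be$ from below without specifying $k$. Our form follows whether that
bound is meant for some $k$ or for a sum $\sum_{k}l(k)\bGa_{n}(k)$ with a bounded
$l$. The maximum in (\textbf{a.2}) is taken in absolute value, as in the original
proof.
\end{rem}

\subsection{Asymptotic normality of the MD estimator}\label{sec:proof}
In this section the assumptions above are in force, $n$ is large, and $C$ denotes
constants that do not depend on $n$. Let
$\vep_{n}:=\max_{i}\max(|\bc_{i}|,|\bd_{i}|)$, so that $0<\vep_{n}\to0$. Put
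$\xi_{i}(k):=\cI(Y_{i},k)-h(k,t_{i})$ and
\[
\bW(k):=\sti\bd_{i}\xi_{i}(k),\qquad
\bM(k,\bu):=\sti\bd_{i}\{h(k,t_{i}+\bc_{i}'\bu)-h(k,t_{i})\}.
\]
Then
\[
\cL(\bbeta_{0}+\bA\bu)=\|\bW-\bM(\bu)\|^{2},
\]
where $\bW$ does not involve $\bu$ and $\bM$ is not random. By (\ref{eq:g}) and
Taylor's formula, $\bM$ is differentiable in the norm $\|\cdot\|$, with derivative
$\dot{\bM}(\bu)=\sum_{i}g(t_{i}+\bc_{i}'\bu)\bd_{i}\bc_{i}'$. If
$|\bu|\le1/\vep_{n}$, then $|\bc_{i}'\bu|\le\vep_{n}|\bu|\le1$, so (\ref{eq:g}),
(\textbf{a.4}), and (\textbf{a.5}) give
\begin{equation}\label{eq:taylor}
\begin{gathered}
\|\bGa_{n}\|_{1}\le C,\qquad
\|\dot{\bM}(\bu)-\bGa_{n}\|_{1}\le C\vep_{n}|\bu|,\\
\|\bM(\bu)-\bGa_{n}\bu\|\le C\vep_{n}|\bu|^{2}.
\end{gathered}
\end{equation}
The third bound follows by integrating the second from $\bzero$ to $\bu$. Finally,
let $\tGa_{n}:=\bGa_{n}^{*}\bGa_{n}=\sum_{k}\bGa_{n}(k)'\bGa_{n}(k)$.

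The first lemma discards every term of the distance except $k=0$.

\begin{lem}\label{lem:zero}
There is a constant $\kappa>0$ such that
\[
\|\bM(\bu)\|\ge\kappa\min(|\bu|,1/\vep_{n})\quad\text{for all }\bu\in\mR^{p}.
\]
Consequently, $\tGa_{n}$ is invertible and $|\tGa_{n}^{-1}|\le\kappa^{-2}$.
\end{lem}

\begin{proof}
For both choices of $\cF$, we have $g(0,t)=-e^{t}\exp(-e^{t})$. This is negative
for every $t$, and $|g(0,t)|\ge\rho\la_{i}$ when $|t-t_{i}|\le1$, where
$\rho:=\exp(-1-3\bar{\la})$. Write $\bu=r\be$ with $r\ge0$ and $|\be|=1$. Then
\[
\be'\bM(0,\bu)=\sti w_{i}(\be)\int_{0}^{r}g(0,t_{i}+s\,\bc_{i}'\be)\,ds.
\]
By (\textbf{a.7}), there is no cancellation in this sum. Keeping only
$s\le1/\vep_{n}$ in the integrals, we obtain
\[
\|\bM(\bu)\|\ge|\be'\bM(0,\bu)|\ge\rho\min(r,1/\vep_{n})\sti\la_{i}|w_{i}(\be)|.
\]
By (\textbf{a.8}) and (\ref{eq:g}),
$\alpha\le\sum_{k}|\be'\bGa_{n}(k)\be|\le2\sum_{i}\la_{i}|w_{i}(\be)|$. So the
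first claim holds with $\kappa=\rho\alpha/2$. Dividing it by $r$ and letting
$r\downarrow0$ gives $\|\bGa_{n}\be\|\ge\kappa$, that is,
$\be'\tGa_{n}\be\ge\kappa^{2}$.
\end{proof}

The second lemma turns this bound into a linear representation of the estimator.

\begin{lem}\label{lem:linear}
With probability tending to one, $\cL$ attains its infimum. Moreover,
\[
\bA^{-1}(\wh{\bbeta}-\bbeta_{0})=\bT_{n}+O_{p}(\vep_{n}),\qquad
\bT_{n}:=\tGa_{n}^{-1}\bGa_{n}^{*}\bW.
\]
\end{lem}

\begin{proof}
We have $\mE\xi_{i}(k)^{2}\le\mE\{\cI(Y_{i},k)-\cI(0,k)\}^{2}$, and the squares on
the right sum over $k$ to at most $2Y_{i}$. By independence,
\begin{equation}\label{eq:W}
\mE\|\bW\|^{2}\le2\sti\la_{i}|\bd_{i}|^{2}\le2p\bar{\la}.
\end{equation}
So the event $2\|\bW\|<\kappa/\vep_{n}$ has probability tending to one, and we
work on it. If $\|\bW-\bM(\bu)\|\le\|\bW\|$, then $\|\bM(\bu)\|\le2\|\bW\|$, and
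Lemma~\ref{lem:zero} forces
\begin{equation}\label{eq:local}
|\bu|\le2\|\bW\|/\kappa<1/\vep_{n}.
\end{equation}
These $\bu$ thus form a compact set containing $\bzero$. Hence the infimum is
attained, and $\wh{\bu}:=\bA^{-1}(\wh{\bbeta}-\bbeta_{0})$ satisfies
(\ref{eq:local}).

Since $\wh{\bu}$ is a minimizer, the residual $\bR:=\bW-\bM(\wh{\bu})$ satisfies
$\|\bR\|\le\|\bW\|$ and the normal equation $\dot{\bM}(\wh{\bu})^{*}\bR=\bzero$.
Therefore,
\[
\bGa_{n}^{*}\bW-\tGa_{n}\wh{\bu}
=\{\bGa_{n}-\dot{\bM}(\wh{\bu})\}^{*}\bR
+\bGa_{n}^{*}\{\bM(\wh{\bu})-\bGa_{n}\wh{\bu}\}.
\]
By (\ref{eq:taylor}) and (\ref{eq:local}), the right-hand side has norm at most
$C\vep_{n}\|\bW\|^{2}=O_{p}(\vep_{n})$. Multiplying by the bounded matrix
$\tGa_{n}^{-1}$ proves the lemma.
\end{proof}

The covariance matrix of $\bT_{n}$ is
\[
\bSi_{n}:=\tGa_{n}^{-1}\bOm_{n}\tGa_{n}^{-1},\qquad
\bOm_{n}:=\Cov(\bGa_{n}^{*}\bW).
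\]
We can now state the main result. Part (ii) is Theorem~2.2 of \citet{Kim2016}
with the two corrections described in the introduction.

\begin{thm}\label{thm:main}
Let $\cF$ be $f$ or $F$, and assume \textup{(\textbf{a.1})--(\textbf{a.5})},
\textup{(\textbf{a.7})}, and \textup{(\textbf{a.8})}.
\begin{itemize}
\item[\textup{(i)}] The matrices $\bSi_{n}$ are bounded, and
$\bA^{-1}(\wh{\bbeta}-\bbeta_{0})\toD N(\bzero,\bSi)$ along every subsequence on
which $\bSi_{n}\to\bSi$.
\item[\textup{(ii)}] Suppose that $\bSi_{n}$ is invertible for large $n$ and that
$|\bSi_{n}^{-1/2}|=O(1)$ or, more generally,
\begin{equation}\label{eq:nondeg}
\vep_{n}|\bSi_{n}^{-1/2}|\to0.
\end{equation}
Then
\[
\bSi_{n}^{-1/2}\bA^{-1}(\wh{\bbeta}-\bbeta_{0})\toD N(\bzero,\bI_{p\times p}).
\]
\end{itemize}
\end{thm}

\begin{proof}
We use the following case of the Lindeberg--Feller theorem
\citep[Proposition~2.27]{vdV1998}. If the $n$th row of a triangular array consists
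of independent centered vectors whose norms are at most a constant
$\delta_{n}\to0$, and the covariance matrix of the row sum tends to $\bSi$, then
the row sum converges in law to $N(\bzero,\bSi)$.

Write $\bT_{n}=\sum_{i}\bEta_{i}$, where
$\bEta_{i}:=\tGa_{n}^{-1}\sum_{k}\bGa_{n}(k)'\bd_{i}\xi_{i}(k)$. These vectors are
independent and centered. Since $|\xi_{i}(k)|\le1$,
\[
|\bEta_{i}|\le\kappa^{-2}\|\bGa_{n}\|_{1}|\bd_{i}|\le C|\bd_{i}|\le C\vep_{n}.
\]
In particular, $\operatorname{tr}\bSi_{n}\le C\sum_{i}|\bd_{i}|^{2}=Cp$. Apply the
quoted theorem to $\bEta_{i}$ for (i), and to $\bSi_{n}^{-1/2}\bEta_{i}$ for (ii).
The remainder from Lemma~\ref{lem:linear} is $O_{p}(\vep_{n})$ in the first case
and $O_{p}(\vep_{n}|\bSi_{n}^{-1/2}|)$ in the second, so it is negligible in both.
\end{proof}

\section{Covariance matrix of the MD estimator}\label{sec:cov}
\subsection{Cross terms}\label{sec:cross}
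Expanding the covariance gives
\begin{equation}\label{eq:Omega}
\bOm_{n}=\stk\sum_{l=0}^{\infty}\bGa_{n}(k)'\bD'\bUp_{n}(k,l)\bD\bGa_{n}(l),
\end{equation}
where $\bUp_{n}(k,l)$ is diagonal with $i$th entry
\[
\mE\{\xi_{i}(k)\xi_{i}(l)\}=
\begin{cases}
f(k;\la_{i})\mathrm{I}(k=l)-f(k;\la_{i})f(l;\la_{i}), & \cF=f,\\
F(\min(k,l);\la_{i})-F(k;\la_{i})F(l;\la_{i}), & \cF=F.
\end{cases}
\]
The formula printed before Lemma~2.4 of \citet{Kim2016} is the part $k=l$ of
(\ref{eq:Omega}) for $\cF=f$. Call it $\bOm_{n}^{\circ}$. The omitted terms matter
even for a single sample.

To see this, take $\cF=f$, $p=1$, $x_{i}=1$, $\beta_{0}=-\log2$, $\bB=\bI$, and
$d_{i}=n^{-1/2}$. For every $n$,
\[
\Gamma_{n}(k)=\gamma(k):=(k-\tfrac12)f(k;\tfrac12).
\]
All the original assumptions hold, with (\textbf{a.6}) at every $k$ and
(\textbf{a.8}) at any fixed $k\ge1$. Put
$a_{k}:=\gamma(k)f(k;\tfrac12)=e^{-1}(k-\tfrac12)4^{-k}/(k!)^{2}$. Neither
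$\Omega_{n}$ nor $\Omega_{n}^{\circ}$ depends on $n$, and
\[
\Omega_{n}-\Omega_{n}^{\circ}=\stk a_{k}^{2}-\Big(\stk a_{k}\Big)^{2}>0,
\]
because $a_{0}=-1/(2e)$ and $0<\sum_{k\ge1}a_{k}\le1/(3e)$. By
Theorem~\ref{thm:main}, the estimator standardized with $\Omega_{n}^{\circ}$ has a
normal limit with variance $\Omega_{n}/\Omega_{n}^{\circ}>1$. Numerically, this
variance is about $1.70$.

\subsection{Nondegeneracy}\label{sec:nondeg}
The last step of the original proof multiplies an $o_{p}(1)$ remainder by
$\bSi_{n}^{-1/2}$, which presupposes that this matrix is bounded. The next lemma,
an instance of the Cram\'er--Rao inequality, shows that it is bounded for the
usual choices of $\bB$. Let $\bLa:=\operatorname{diag}(\la_{1},\dots,\la_{n})$.

\begin{lem}\label{lem:CR}
In addition to the assumptions of Section~\ref{sec:setup}, suppose that
$\bB-b\bLa$ is positive semidefinite for a constant $b>0$. Then, for large $n$,
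all eigenvalues of $\bSi_{n}$ are at least $b$, and hence (\ref{eq:nondeg}) holds.
\end{lem}

\begin{proof}
Let $\bU:=\sum_{i}\bc_{i}(Y_{i}-\la_{i})$. The identity
$\partial_{t}f(y;e^{t})=(y-e^{t})f(y;e^{t})$ gives
$\mE\{\xi_{i}(k)(Y_{i}-\la_{i})\}=g(k,t_{i})$. Thus
$\mE\{\bW(k)\bU'\}=\bGa_{n}(k)$ and $\mE(\bT_{n}\bU')=\bI_{p\times p}$. For a unit
vector $\be$, the Cauchy--Schwarz inequality and (\textbf{a.1}) now yield
\[
1\le(\be'\bSi_{n}\be)(\be'\bA\bX'\bLa\bX\bA\be)\le b^{-1}\be'\bSi_{n}\be.
\qedhere
\]
\end{proof}

\begin{rem}
By (\textbf{a.5}), the lemma covers every $\bB$ whose eigenvalues stay away from
zero, including the classical scaling $\bA=(\bX'\bX)^{-1/2}$. It also covers the
Fisher information scaling $\bB=\bLa$. In these cases the conclusion of
Theorem~\ref{thm:main}(ii) needs no hypothesis beyond the original ones.
\end{rem}

For an arbitrary $\bB$, condition (\ref{eq:nondeg}) cannot simply be deleted. Keep
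$\cF=f$, $p=1$, and $\beta_{0}=-\log2$. For $m\ge2$ and $n=m+m^{6}$, set
\[
(x_{i},d_{i})=
\begin{cases}
\big(2\log_{2}m,\ \{(1-m^{-4})/m\}^{1/2}\big), & i\le m,\\
(1,\ m^{-5}), & i>m,
\end{cases}
\]
and let $\bB$ be the multiple of the identity for which $A=1/m$. The rates in the
two groups are $m^{-2}$ and $1/2$. Since $\sum_{i\le m}d_{i}c_{i}\to0$ and
$\sum_{i>m}d_{i}c_{i}=1$, we have $\|\Gamma_{n}-\gamma\|_{1}\to0$, and the original
assumptions hold as in Section~\ref{sec:cross}.

With probability $e^{-1/m}\to1$, the first $m$ counts all vanish. In that case
$\|\xi_{i}\|\le2m^{-2}$ for $i\le m$, so these counts contribute at most
$2m^{-3/2}$ to $\|\bW\|$. The others contribute $O_{p}(m^{-2})$, as in
(\ref{eq:W}). By (\ref{eq:local}),
$A^{-1}(\wh{\beta}-\beta_{0})=O_{p}(m^{-3/2})$. On the other hand,
\begin{align*}
\Omega_{n}&=\sti d_{i}^{2}\Var\{\Gamma_{n}(Y_{i})\}\\
&\ge(1-m^{-4})\,\mP(Y_{1}=0)\,\mP(Y_{1}=1)\,\{\Gamma_{n}(1)-\Gamma_{n}(0)\}^{2}.
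\end{align*}
Since $\gamma(0)<0<\gamma(1)$, this gives $\Sigma_{n}^{-1/2}=O(m)$. The
standardized estimator is therefore $O_{p}(m^{-1/2})$ and does not converge to
$N(0,1)$. The example can also be realized with one fixed sequence of predictors:
list the blocks for $m=2,3,\dots$ in succession, and give zero weight to all
observations outside the last complete block.

\section{Conclusion}
We derived the asymptotic normality of both MD estimators of the Poisson
regression parameter from a lower bound at the zero count, the normal equation,
and the central limit theorem. The same argument shows that a global minimizer
exists with probability tending to one and gives the remainder $O_{p}(\vep_{n})$.
Tests and confidence regions based on the theorem should use the full covariance
(\ref{eq:Omega}). We have not treated the generalized Poisson regression, which
\citet{Kim2016} discusses separately from the main theorem. There the probability
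of a zero count does not determine both the rate and the dispersion, so
Lemma~\ref{lem:zero} would need a replacement.

\end{document}
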